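# Worst-Case Regret of Clarity-Aware Robot Allocation with Additive Sensing: $\sqrt K/\log K$ for Two Regions, $\sqrt K$ for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot team monitoring several regions must divide itself among them while still learning how fast each one changes. Naveed, Lee and Panagou gave an $\mathcal O(\sqrt{K\log K})$ regret bound for such a team over $K$ steps. We ask what the best possible rate is. We use Matérn-1/2 temporal kernels, sampled clarity dynamics and free reassignment at every step, and we measure regret by the accumulated clarity lost against the best schedule for the true lengthscales. Expected regret $\mathcal O(\sqrt K)$ is then always attainable. For two regions with additive sensing, meaning that each further robot adds the same information, we find the minimax regret for every team size and every box of lengthscales. It is bounded if the optimal split of the team is constant on the box, and it is $\Theta(\sqrt K/\log K)$ otherwise. The logarithmic gain can vanish with a third region: we construct three regions and four robots, with additive sensing, whose minimax regret is $\Theta(\sqrt K)$. Both lower bounds hold even if the team sees the noise-free field at all sampling locations in advance.

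## I. Introduction

Robots that monitor wind or temperature often work over terrain whose parts change at different speeds. Naveed, Lee and Panagou [1] model each region by a Gaussian process with its own lengthscales. They learn the spatial lengthscales first, and then reassign robots using *clarity* [2], [3] while the temporal lengthscales are being learned. Under Lipschitz and concentration assumptions, they bound the regret in clarity increments by $\mathcal O(\sqrt{K\log K})$. They give no lower bound.

One might expect the optimal rate to be $\sqrt K$. A lengthscale can be learned only to accuracy $K^{-1/2}$, so choosing wrongly between two nearly tied allocations should cost $K^{-1/2}$ per step. However, clarity has memory, and alternating between two tied allocations can be better than either. The team is really choosing among infinitely many schedules.

We determine the ***minimax regret in accumulated clarity*** for the sampled Matérn-1/2 model of Section II, which has no travel costs. It is $\mathcal O(\sqrt K)$ for any number of regions (Theorem 1). With two regions and additive sensing, it is either bounded or exactly of order $\sqrt K/\log K$ (Theorem 2). With three or more regions it can be exactly of order $\sqrt K$ (Theorem 3). We also give an example in which the one-step version of the regret in [1] is $\Omega(\sqrt K/\log K)$ for every policy (Proposition 1).

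The closest work on schedules assumes known parameters. Balanced sequences are optimal for many two-way routing problems [4]–[6], and optimal rates of such sequences can depend on parameters in a fractal way [6], [7]. Dance and Silander [8] prove that threshold policies, which generate such sequences, are optimal for a scalar Kalman filter with two sensing actions and discounted cost. Niño-Mora [9] gives partial average-cost results, and Han et al. [10] study periodic schedules for several systems. We need a version with many actions and a quantitative curvature bound, and we prove it directly.

On the learning side, Liu [11] shows that minimax regret in adaptive LQG control on compact affine families is bounded, logarithmic, or a rational power of the horizon. Robot allocation has a rate outside that list. We know of no earlier matching bounds for this problem.

***Notation.*** Positive constants $c,C$ may change from line to line. They may depend on the regions, the team and a compact parameter set, but not on the horizon or the schedule. The first coordinate vector is $\mathbf e_1$. We write
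$$\Delta^2g(\theta,v)=g(\theta+v)+g(\theta-v)-2g(\theta).$$

## II. Preliminaries

### A. Spatiotemporal Field Model

There are $M$ regions and $N>M$ robots. Region $j$ carries a zero-mean Gaussian field with covariance $k_{S,j}(p,p')\exp(-|t-t'|/\lambda_{t,j})$, independently of the other regions. The spatial kernels are known and take positive values, with $k_{S,j}(p,p)=\sigma_j^2$.

Steps are $\Delta T$ apart. At each step every robot takes one measurement with independent $\mathcal N(0,\sigma_m^2)$ noise. When $n$ robots are in a region, they occupy a predetermined list of $n$ sampling locations, such as the Voronoi centroids of [1]. We encode the unknown lengthscales by
$$\theta_j=\exp(-2\Delta T/\lambda_{t,j})\in(0,1).$$

### B. Sampled Clarity Dynamics

A scalar Gaussian with variance $\Pi$ has clarity $1/(1+\Pi)$. As in [1], [3], each of finitely many grid points has its own scalar Riccati equation. For a point $p$ in region $j$, put $Y=\sigma_j^2/\Pi$. If $n_k$ robots are in the region at step $k$, the sampled dynamics are
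$$Y_k=\psi_{\theta_j}(Y_{k-1})+s_p(n_k),\qquad Y_0=1,\qquad q_k(p)=u(Y_k),\tag{1}$$
where
$$\psi_\theta(y)=\frac{y}{\theta+(1-\theta)y},\qquad u(y)=\frac{y}{y+\sigma_j^2}.$$
The known number $s_p(n)>0$ is the information that $n$ robots deliver at $p$. For a *single-point region*, where all robots measure the only grid point, $s_p(n)=n\sigma_j^2/\sigma_m^2$ and (1) is the exact Kalman filter.

On $[1,\infty)$, both $u$ and $\psi_\theta$ are increasing and strictly concave. Also $\psi_\theta'\le\theta$ and $1\le\psi_\theta\le1/(1-\theta)$.

**Lemma 1 (Fading memory).** *Every compact interval $I\subset[0,1)$ has a complex neighborhood $\Omega$ and constants $C$ and $\gamma\in(0,1)$ with the following property. For every sequence $(n_k)$, the clarity $q_k(p)$ is holomorphic in $\theta_j\in\Omega$ and bounded by $C$. If two finite sequences agree in their last $m$ terms, their final clarities differ by at most $C\gamma^m$ on $\Omega$.*

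The proof is in Appendix A. By Cauchy's estimates, the first two derivatives in $\theta_j$ obey the same bounds on $I$. Each bi-infinite sequence has a unique bounded solution $Y_k\ge1$ of the recursion, its *steady state*.

### C. Balanced Sequences

**Definition 1.** A bi-infinite integer sequence is *balanced with rate $\alpha$* if, for every $m$, any $m$ consecutive terms sum to $\lfloor m\alpha\rfloor$ or $\lceil m\alpha\rceil$.

For every phase $\omega\in[0,1)$, an example is
$$n_k=\lfloor\omega+k\alpha\rfloor-\lfloor\omega+(k-1)\alpha\rfloor.\tag{2}$$
If $(n_k)$ is balanced with rate $\alpha$, then $(N-n_k)$ is balanced with rate $N-\alpha$.

## III. Problem Motivation & Formulation

### A. Overall Problem

The regret in [1] sums the differences between the oracle's clarity increments and the team's. If each follows its own trajectory, that sum telescopes and is at most $M$ for every policy. If the oracle is restarted from the team's state at each step, one obtains a one-step regret, which we treat in Section VII-B. Our main criterion compares the clarity itself, which is the objective in the Overall Problem of [1].

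A *schedule* $\mathbf n$ distributes the $N$ robots at each step, with at least one in every region. Let $w_p>0$ be the area represented by grid point $p$, and define
$$J_K(\mathbf n;\theta)=\sum_{k=1}^K\sum_p w_p\,q_k(p),\qquad J_K^*(\theta)=\max_{\mathbf n}J_K(\mathbf n;\theta).$$
Clarity is always evaluated at the true $\theta$. It does not depend on the measured values, so no oracle can exceed $J_K^*$.

**Overall Problem.** *Let $\Theta$ be a box, that is, a product of $M$ nondegenerate compact subintervals of $(0,1)$. A policy $\pi$ chooses each allocation from earlier measurements, possibly at random. Find the order of*
$$R^*(K)=\inf_\pi\sup_{\theta\in\Theta}\mathbb E_\theta\big[J_K^*(\theta)-J_K(\mathbf n^\pi;\theta)\big].$$

### B. Method Overview and Problem Reformulation

By Lemma 1, $J$ is additive under concatenation of schedules up to a bounded error. Hence $|J^*_{K+K'}-J^*_K-J^*_{K'}|\le C$. Fekete's lemma, applied in both directions, gives a function $g$ with
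$$|J_K^*(\theta)-Kg(\theta)|\le C.\tag{3}$$
Repeating an optimal $K$-step schedule shows that $g$ is the supremum of the mean clarity over periodic schedules. Lemma 1 also shows that $J_K/K$ and $g$ are uniformly Lipschitz in $\theta$, and that
$$|J_K(\mathbf n;\theta+v)+J_K(\mathbf n;\theta-v)-2J_K(\mathbf n;\theta)|\le CK|v|^2.\tag{4}$$

Our upper bounds use an ***epoch policy*** with epochs of lengths $m=2,4,8,\dots$. In each epoch the team follows a schedule that maximizes $J_m(\cdot;\hat\theta)$ up to a fixed additive constant. The first estimate $\hat\theta\in\Theta$ is arbitrary.

After each epoch the estimate is renewed. Let $z_k$ be the measurement at the first listed location $r_k$ of region $j$ at step $k$ of that epoch. The team computes
$$\frac1{m-1}\sum_{k=1}^{m-1}\frac{z_kz_{k+1}}{k_{S,j}(r_k,r_{k+1})},\tag{5}$$
projects it onto the range of $\sqrt{\theta_j}$ over $\Theta$, and squares it to obtain $\hat\theta_j$.

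**Lemma 2.** *This estimate satisfies $\mathbb E_\theta|\hat\theta-\theta|^2\le C/m$ for all $\theta\in\Theta$.*

The proof is in Appendix B. The next lemma reduces regret to the smoothness of $g$. Its second part uses Le Cam's two-point method [12].

**Lemma 3.** *Let $\beta\in\{0,1\}$.*

*(a) If $\Delta^2g(\theta,v)\le C|v|/\log^\beta(1/|v|)$ for all $\theta\in\Theta$ and all small $v\neq0$, then the epoch policy has expected regret $\mathcal O(\sqrt K/\log^\beta K)$, uniformly on $\Theta$.*

*(b) If $\Delta^2g(\theta^0,\epsilon\mathbf e_1)\ge c\epsilon/\log^\beta(1/\epsilon)$ for an interior point $\theta^0$ and all small $\epsilon>0$, then $R^*(K)=\Omega(\sqrt K/\log^\beta K)$. This holds even if the policy sees the field at all sampling locations and all $K$ steps in advance.*

*Proof.* (a) Consider the first $\ell\le m$ steps of an epoch of length $m$, and put $v=\theta-\hat\theta$. Near-additivity and (3) give $J_\ell(\mathbf n;\hat\theta)\ge\ell g(\hat\theta)-C$. If $m$ is large and $|v|\le m^{-1/4}$, apply (4) at $\hat\theta$ and (3) at $\hat\theta-v$:
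$$\ell g(\theta)-J_\ell(\mathbf n;\theta)\le\ell\,\Delta^2g(\hat\theta,v)+C\ell|v|^2+C\le\frac{Cm|v|}{\log^\beta m}+Cm|v|^2+C.$$
If $|v|>m^{-1/4}$, the Lipschitz bound gives a loss of at most $Cm|v|+C\le Cm^{5/4}|v|^2+C$. By Lemma 2, the expected loss is $\mathcal O(\sqrt m/\log^\beta m)$. Summing over the epochs proves (a).

(b) Put $\theta^\pm=\theta^0\pm\epsilon\mathbf e_1$ with $\epsilon=c_0/\sqrt K$. By (3) and (4), the regrets of any one schedule under $\theta^+$ and $\theta^-$ sum to at least
$$\Lambda=K\Delta^2g(\theta^0,\epsilon\mathbf e_1)-CK\epsilon^2-C=\Omega(\sqrt K/\log^\beta K).$$
The chosen schedule is a randomized function of the revealed field. In coordinates that do not depend on $\theta$, the field of region 1 consists of finitely many independent unit-variance AR(1) sequences with coefficient $\sqrt{\theta_1}$. Each transition contributes $\mathcal O(\epsilon^2)$ to the Kullback–Leibler divergence between the two laws.

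For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. Hence, under one of $\theta^\pm$, the regret is at least $\Lambda/2$ with probability at least $1/4$. Regret is nonnegative, so (b) follows. ∎

It remains to solve two problems with known lengthscales.

**Problem 1.** *Find the order of $\Delta^2g$ for two regions.*

**Problem 2.** *Find three regions for which $g$ has a corner.*

## IV. Two Regions: Balanced Allocation

In this section $M=2$, and constants are uniform over compact sets of parameters in $(0,1)$.

**Assumption 1 (Additive sensing).** At every grid point, $s_p(n)=b_p+n\bar s_p$ for $1\le n\le N-M+1$, where $\bar s_p>0$.

This holds for single-point regions. With three robots and two regions, it holds whenever a second robot increases the information at every grid point.

### A. Window Policies

Fix a grid point, and write $s=\bar s_p$ and $\phi=\psi_{\theta_j}+b_p$. Then $Y_k=\phi(Y_{k-1})+sn_k$. For $L\ge1$, let $\langle z\rangle_L$ be the point of $z+s\mathbb Z$ in the *window* $[L,L+s)$. The *$L$-orbit* of $z\in\mathbb R$ is
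$$y_0=\langle z\rangle_L,\qquad y_{k+1}=\langle\phi(y_k)\rangle_L.$$
These orbits are auxiliary, and the robot counts they imply need not be feasible.

**Lemma 4.** *Let $(y_k)$ and $(y_k')$ be the $L$- and $L'$-orbits of the same point, where $1\le L\le L'$. For every nonincreasing $f$ and every $m\ge0$,*
$$\sum_{k=0}^m f(y_k)\ge\sum_{k=0}^m f(y_k').$$

*Proof.* Slide the left endpoint $\ell$ of the window from $L$ to $L'$. The first $m+1$ orbit points range over a finite set. They form a left-continuous step function of $\ell$, whose right limit is the orbit for the window $(\ell,\ell+s]$. It therefore suffices to compare the windows $[\ell,\ell+s)$ and $(\ell,\ell+s]$.

These two orbits agree until one equals $\ell$ and the other $\ell+s$. So assume $y_0=\ell$ and $y_0'=\ell+s$. It also suffices to take $f(y)=\mathbf 1[y<\tau]$, where $\tau\in(\ell,\ell+s)$ is not an orbit point.

Define $F(x)=\phi(\langle x\rangle_\ell)+x-\langle x\rangle_\ell$. Since $0<\phi'<1$, this map is strictly increasing. Its left-continuous version $F_-$ corresponds to the window $(\ell,\ell+s]$. Let $\Gamma$ be the continuous nondecreasing map with $\Gamma^{-1}(\{x\})=[F_-(x),F(x)]$. All three maps commute with translation by $s$. Thus, for some integers $i,i'$,
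$$I_k:=\Gamma^{-k}(\{\ell\})=[F_-^k(\ell),F^k(\ell)]=[y_k'+si',\ y_k+si].$$

The interval $I_k$ contains $i-i'$ points of $\ell+s\mathbb Z$, and $i-i'-f(y_k)+f(y_k')$ points of $\tau+s\mathbb Z$. By its definition, it contains exactly $\mathbf 1[\Gamma^k(x)\equiv\ell]$ points of $x+s\mathbb Z$, where congruence is modulo $s$. Hence
$$f(y_k)-f(y_k')=\mathbf 1[\Gamma^k(\ell)\equiv\ell]-\mathbf 1[\Gamma^k(\tau)\equiv\ell].$$
Suppose $k_0$ is the first index with $\Gamma^{k_0}(\tau)\equiv\ell$. Whenever $\Gamma^k(\tau)\equiv\ell$, we then have $\Gamma^{k-k_0}(\ell)\equiv\ell$. So the sum over $0\le k\le m$ is nonnegative, as it also is if no such $k_0$ exists. ∎

### B. Optimality and Curvature

The next proof builds a potential from window orbits, following Bousch's approach to Sturmian measures [13]. Verifying optimality by moving a threshold is an idea from the index theory used in [8], [9].

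**Lemma 5.** *Under Assumption 1, each region has functions $G_j(\alpha)$ and $\nu_j(\alpha)\in(0,C]$ on $[1,N-1]$, depending on $\theta_j$, with these properties.*

*(a) Every balanced sequence with rate $\alpha$ accumulates weighted clarity $KG_j(\alpha)+\mathcal O(1)$ in the region.*

*(b) For every $\alpha$, any sequence accumulates at most $KG_j(\alpha)+\nu_j(\alpha)\sum_{k=1}^K(n_k-\alpha)+C$.*

*(c) If $\alpha<\alpha'$, then $\nu_j(\alpha)-\nu_j(\alpha')\ge\exp(-C/(\alpha'-\alpha))$.*

*Proof.* We show that the marginal value of information falls as the window rises. This makes every window optimal at some price per robot. We then place each balanced sequence in a window and compare the prices. It suffices to treat one grid point and sum with the weights $w_p$.

*Marginal values.* Along the $L$-orbit of $z$, put
$$P_k=\prod_{i<k}\phi'(y_i),\qquad \rho_L(z)=\sum_{k\ge0}P_k\,u'(y_k).$$
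The function $\rho_L$ is positive, bounded and $s$-periodic. On the window it satisfies
$$\rho_L(y)=u'(y)+\phi'(y)\rho_L(\phi(y)).\tag{6}$$
Let $L\le L'$, and define $P_k'$ from the $L'$-orbit. Lemma 4 with $f=\log\phi'$ gives $P_k\ge P_k'$. With $f=u'$, it gives $S_k:=\sum_{i\le k}(u'(y_i)-u'(y_i'))\ge0$. Summation by parts yields
$$\rho_L(z)-\rho_{L'}(z)\ge\sum_{k\ge0}(P_k'-P_{k+1}')S_k\ge0.\tag{7}$$

*The potential.* Put $h(z)=\int_0^z\rho_L$ and $\nu_L=h(s)$, so that $h(z+s)=h(z)+\nu_L$. By (6), the function
$$\Phi_L(y)=u(y)+h(\phi(y))-h(y)$$
equals a constant $\bar\Phi_L$ on $[L,L+s]$. For every $y\ge1$,
$$\Phi_L(y+s)-\Phi_L(y)=u(y+s)-u(y)-\int_{\phi(y+s)}^{\phi(y)+s}\rho_L.$$
The integral is positively oriented. By (7), the right side is nondecreasing in $L$, and it vanishes at $L=y$. It is therefore nonpositive for $y\ge L$ and nonnegative for $y\le L$. Hence $\Phi_L\le\bar\Phi_L$ on $[1,\infty)$.

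Since $h(Y_k)=h(\phi(Y_{k-1}))+\nu_Ln_k$, every trajectory satisfies
$$\sum_{k=1}^Ku(Y_k)\le K\bar\Phi_L+\nu_L\sum_{k=1}^Kn_k+h(\phi(Y_0))-h(\phi(Y_K)),\tag{8}$$
with equality if it stays in $[L,L+s]$.

*Balanced sequences.* Take the steady state of a balanced sequence with rate $\alpha$. Repeated use of the mean value theorem gives
$$Y_k-Y_l=s\sum_{i\ge0}a_i(n_{k-i}-n_{l-i}),\qquad 1=a_0\ge a_1\ge\cdots,\quad 0\le a_i\le\theta_j^i.$$
The partial sums of $n_{k-i}-n_{l-i}$ lie in $\{-1,0,1\}$, so summation by parts gives $|Y_k-Y_l|\le s$. Thus (8) is an equality for $L=\inf_kY_k$, and the mean clarity is $\bar\Phi_L+\nu_L\alpha$.

By (8), no other sequence with rate $\alpha$ does better. The mean therefore depends only on $\alpha$, and we call it $G(\alpha)$. Fix one such window for each $\alpha$ and set $\nu(\alpha)=\nu_L$. This proves (b), and (a) follows because Lemma 1 bounds the transient.

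*Curvature.* Let $L$ be the window of $\alpha$. Write an arbitrary $L$-orbit as $y_k=\phi(y_{k-1})+s\tilde n_k$, and put
$$x_k=y_k+s\sum_{i=1}^k\tilde n_i,\qquad X_k=Y_k+s\sum_{i=1}^kn_i.$$
With $\Gamma$ as in Lemma 4 for $\ell=L$, we have $\Gamma(x_{k+1})=x_k$ and $\Gamma(X_{k+1})=X_k$. The map $\Gamma$ is monotone and commutes with translation by $s$. So $|x_0-X_0|<2s$ forces $|x_m-X_m|<2s$, and therefore
$$\Big|\sum_{k=1}^m\tilde n_k-m\alpha\Big|<4.\tag{9}$$

Now let $\alpha'>\alpha$ have window $L'$. By (9), the average of $y-\phi(y)$ is $s\alpha$ along an $L$-orbit and $s\alpha'$ along an $L'$-orbit. Lemma 4 with $f(y)=\phi(y)-y$ then shows that $L<L'$.

Also by (9), the two orbits of any $z$ first differ at an index $i\le1+8/(\alpha'-\alpha)$. There $y_i'\ge y_i+s$. All windows lie in a fixed bounded interval, so $S_i\ge c$ and $P_i'-P_{i+1}'\ge c^{i+1}$. Keeping this one term in (7) and integrating over a period proves (c). ∎

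By (a) and (b), $\nu_j(\alpha)$ is a supergradient of $G_j$ at $\alpha$. So $G_j$ is Lipschitz, strictly increasing and strictly concave. Complements of balanced sequences are balanced, and (b) can be applied at the empirical rates of any schedule. Hence
$$g(\theta)=\max_{1\le\alpha\le N-1}G(\alpha,\theta),\qquad G(\alpha,\theta):=G_1(\alpha,\theta_1)+G_2(N-\alpha,\theta_2).\tag{10}$$
We call the unique maximizer $\alpha^*(\theta)$ the ***optimal split***.

### C. Dependence on the Rate

**Lemma 6.** *Under Assumption 1, the following hold.*

*(a) The first two $\theta_j$-derivatives of $G_j$ are bounded, and $\partial G_j/\partial\theta_j$ is Lipschitz in $\alpha$.*

*(b) Let $\alpha_0=a/d\in(1,N-1)$ be rational. The one-sided $\alpha$-derivatives $D_j^\pm(\theta_j)$ of $G_j$ at $\alpha_0$ are real analytic on $(0,1)$ and constant on no interval. For $m\ge1$ and $0\le t\le1/(dm)$,*
$$|G_j(\alpha_0\pm t)-G_j(\alpha_0)\mp tD_j^\pm|\le C\gamma^m.\tag{11}$$

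*Proof.* Let $Q(n_1,\dots,n_m)$ be the weighted clarity of the region after those $m$ steps. Let $G^{(m)}(\alpha)$ be its expectation under (2) with uniform $\omega$. That random sequence is stationary, so
$$G^{(m+1)}-G^{(m)}=\mathbb E\big[Q(n_1,\dots,n_{m+1})-Q(n_2,\dots,n_{m+1})\big].$$
By Lemma 1, the integrand is $\mathcal O(\gamma^m)$ on $\Omega$. Thus $G^{(m)}$ converges at that rate, and Lemma 5(a) identifies the limit as $G_j$.

Changing $\alpha$ to $\alpha'$ alters the first $m+1$ terms of (2) with probability at most $(m+1)^2|\alpha-\alpha'|$. Summing over $m$ gives $|G_j(\alpha)-G_j(\alpha')|\le C|\alpha-\alpha'|$ on $\Omega$. Cauchy's estimates give (a).

For (b), write $\omega=(r+\xi)/d$ with $r$ an integer and $\xi\in[0,1)$. Then
$$\lfloor\omega+k(\alpha_0\pm t)\rfloor=\Big\lfloor\frac{r+ka+\lfloor\xi\pm kdt\rfloor}{d}\Big\rfloor.$$
For $t\le1/(dm)$, the first $m$ terms depend only on $r$ and on the first $k\le m$, if any, with $\lfloor\xi\pm kdt\rfloor\ne0$. Each such $k$ has probability $dt$. Hence $G^{(m)}(\alpha_0\pm t)$ is affine in $t$ on this range.

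Comparing at $t=1/(d(m+1))$ shows that successive slopes differ by $\mathcal O(dm\gamma^m)$ on $\Omega$. They therefore converge to holomorphic limits, and (11) follows. Taking $m=\lfloor1/(dt)\rfloor$ identifies these limits with the one-sided derivatives.

Finally, let $W_j$ be the total weight of the region. As $\theta_j\to1$, we have $\psi_{\theta_j}(y)\to y$ locally uniformly. So the one-robot fixed points of (1) tend to infinity, and
$$G_j(1,\theta_j)\to W_j.\tag{12}$$
Concavity gives $0<D_j^\pm\le(W_j-G_j(1))/(\alpha_0-1)\to0$. An analytic function with this behavior is constant on no interval. ∎

## V. Three Regions: Competing Schedules

Three regions cannot always receive balanced sequences at once [5]. For example, one spare robot cannot visit region 1 every second step and region 2 every third step. We use this conflict to solve Problem 2.

**Lemma 7.** *Take three single-point regions with $\sigma_j=\sigma_m=1$, and four robots. There are weights $w_1,w_2,w_3>0$ and a point $\theta^0\in(0,1)^3$ such that $\Delta^2g(\theta^0,\epsilon\mathbf e_1)\ge c\epsilon$ for all small $\epsilon>0$.*

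*Proof.* A schedule is a word over $\{1,2,3\}$ that records the region visited by the spare robot. It suffices to consider periodic words in steady state. We choose parameters for which only three blocks of length six matter, show that mixing them does not help, and locate a transversal tie.

*Step 1: the value of a visit.* Consider one region with small $\theta=4t$. Put $\phi=\psi_\theta+1$, with fixed point $y_*=2+\mathcal O(t)$. Then $Y_k=Z_k+x_k$, where $Z_k=\phi(Y_{k-1})$ and $x_k\in\{0,1\}$ indicates a visit. Define
$$H(y)=\sum_{i\ge0}\big[u(\phi^i(y))-u(y_*)\big],\qquad B(z)=H(z+1)-H(z).$$
These satisfy
$$u(Y_k)-u(y_*)=x_kB(Z_k)+H(Z_k)-H(Z_{k+1}).$$
Over a period, each visit therefore adds $B(Z_k)$ to a baseline that does not depend on the word.

We have $H'=u'+\mathcal O(t)$. Hence $\mu(t):=B(y_*)=\frac1{12}+\mathcal O(t)$, and $B'(z)=-\frac7{144}+\mathcal O(t)$ for $z=2+\mathcal O(t)$. By Lemma 1, $\mu$ is analytic at $0$.

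Suppose the previous visit was $d$ steps earlier, and call $d$ the *gap*. That visit left $Y=3+\mathcal O(t)$. Since $\phi'(y)=4ty^{-2}(1+\mathcal O(t))$, we get $Z_k-y_*=\frac23t^d(1+\mathcal O(t))^d$. Therefore
$$B(Z_k)=\mu(t)\big[1-\kappa t^d(1+\mathcal O(t))^d\big],\qquad\kappa=\tfrac7{18}.\tag{13}$$
Also, changing the word only at distances $d$ or more in the past changes $B(Z_k)$ by $\mathcal O((4t)^d)$.

*Step 2: parameters.* Fix a small constant $\zeta>0$, and then take $\eta>0$ small. For $|\xi-1|\le\zeta$, set $\theta_j=4t_j$ with
$$t_1=\xi\eta,\qquad t_2=\eta^{1/2},\qquad t_3=\eta^{3/17}.$$
Put $A=\eta^{-1/17}$, so that $t_3^5=A^2\eta$ and $t_3^6=\eta/A$. Choose weights, independent of $\xi$, by
$$w_1\mu(\eta)=1,\qquad w_2\mu(t_2)=1,\qquad w_3\mu(t_3)=1+\kappa\eta A.$$

Write the weighted value of a visit as $1-\kappa\eta\chi$, and call $\chi$ its *cost*. Maximizing clarity means minimizing mean cost. By (13), the costs are as follows, up to errors that are uniformly at most $\delta=\mathcal O(\zeta)+o(1)$ as $\eta\to0$.

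| Letter | Cost at gap $d$ |
|---|---|
| 1 | $1$ if $d=1$; $0$ if $d\ge2$ |
| 2 | at least $A$ if $d=1$; $1$ if $d=2$; $0$ if $d\ge3$ |
| 3 | at least $A$ if $d\le5$; $-A$ if $d\ge6$ |

*Step 3: three blocks suffice.* Cut a word after each 3. Call the blocks
$$\mathsf W_0=121123,\qquad\mathsf W_1=121213,\qquad\mathsf W_2=211213$$
*good*, and all others *bad*. Let $\bar\chi$ be the infimum of the mean cost per step over periodic words of good blocks. Each good block costs at least $1-A-\mathcal O(\delta)$, and repeating $\mathsf W_1$ costs $1-A+\mathcal O(\delta)$ per block. So $6\bar\chi=1-A+\mathcal O(\delta)$, and words with no 3 are worse.

The *excess* of a block of length $\ell$ is its cost minus $\ell\bar\chi$. Every bad block has excess at least $1-\mathcal O(\delta)$:

- If $\ell\le5$, or if $\ell=6$ and the block contains 22, the excess is at least $A-\mathcal O(1)$.
- If $\ell\ge7$, it is at least $A(\ell/6-1)-\mathcal O(\ell)\ge\ell(A/42-\mathcal O(1))$.
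- Otherwise, the first five letters contain at most one 2, or are one of 21211, 21112, 11212, 21212. In each case the factors 11 and 212 occur at least twice in total.

Replace every bad block by $\mathsf W_1$. Each inserted block has excess $\mathcal O(\delta)$. The tabulated cost of a good block depends on its predecessor only through an extra 1, paid when it starts with 2 and the predecessor ends in 23. Since $\mathsf W_1$ ends in 13, a retained block that directly follows a replacement rises in cost by at most $\mathcal O(\delta)$. All other retained letters change by a total of $\sum_{d\ge7}\mathcal O((4t_3)^d/\eta)=o(1)$ per replacement.

For small $\zeta$ and $\eta$, the replacements thus do not increase the total excess per period. The new word has nonnegative total excess, so the original does too. Hence $\bar\chi$ is the optimal mean cost over all periodic words.

*Step 4: one block suffices.* We use a lattice argument familiar from Aubry–Mather theory. Passing from $\mathsf W_i$ to $\mathsf W_{i+1}$ changes one adjacent pair 12 into 21.

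For region 1 or 2, let $U(x)=\sum_{k\le K}u(Y_k)$, now with real $x\in[0,1]^K$. Let $V_l(y)$ be the clarity accumulated from step $l$ onward when $Y_l=y$. We have $V_l(y)=u(y)+V_{l+1}(\phi(y)+x_{l+1})$ and $\phi',\phi''=\mathcal O(t)$. Backward induction gives $V_l'=u'+\mathcal O(t)$ and $V_l''=u''+\mathcal O(t)$ on $[2,4]$. Since $\partial_lU=V_l'(Y_l)$, for $k+1<l$ we obtain
$$(\partial_k-\partial_{k+1})(\partial_l-\partial_{l+1})U=(\phi'(Y_k)-1)\prod_{i=k+1}^{l-1}\phi'(Y_i)\,\big[V_l''(Y_l)-\phi'(Y_l)V_{l+1}''(Y_{l+1})\big]>0.$$
Two swaps in different blocks move region 2 along these two directions, and region 1 along both opposite directions. Their mixed difference is therefore positive.

So accumulated clarity has increasing differences in every pair of block indices. On a product of chains this implies supermodularity [14], that is, $J(b\vee b')+J(b\wedge b')\ge J(b)+J(b')$ for the coordinatewise maximum and minimum. The inequality passes to the mean clarity of words with a period of $T$ blocks, as a function on $\{0,1,2\}^T$.

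The maximizers of this function are closed under $\vee$ and under cyclic shifts. The maximum of all shifts of one maximizer is thus a constant maximizer. Consequently $g=\max(g_0,g_1,g_2)$, where $g_i$ is the mean clarity of repeating $\mathsf W_i$.

*Step 5: the corner.* The three blocks have the same letter counts. Repeating $\mathsf W_1$ gives region 1 the gaps $(2,2,2)$ and region 2 the gaps $(2,4)$. The other two blocks give region 1 the gaps $1,2,3$ in some order, and region 2 the gaps $(3,3)$. By (13),
$$6(g_1-g_i)=\kappa\eta\,(\xi-1+o(1)),\qquad i\in\{0,2\}.$$
Hence some $\xi\in(1-\zeta,1+\zeta)$ gives a point $\theta^0$ at which $g=g_1=g_i$ for one such $i$.

The part of $g_1-g_i$ that depends on $t_1$ is $w_1$ times a fixed function of $t_1$. This function is analytic at $0$ by Lemma 1, and equals $\kappa t_1/72+\mathcal O(t_1^2)$ by (13). Its derivative is positive for small $\eta$. Therefore
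$$\Delta^2g(\theta^0,\epsilon\mathbf e_1)\ge g_1(\theta^0+\epsilon\mathbf e_1)+g_i(\theta^0-\epsilon\mathbf e_1)-2g(\theta^0)\ge c\epsilon.\qquad∎$$

## VI. Theoretical Guarantees

All three theorems concern the model of Section II and the regret of Section III-A.

### A. Any Number of Regions

**Theorem 1.** *For any regions, team and box $\Theta$, the epoch policy has expected regret $\mathcal O(\sqrt K)$, uniformly on $\Theta$.*

*Proof.* Since $g$ is Lipschitz, $\Delta^2g(\theta,v)\le C|v|$. Apply Lemma 3(a) with $\beta=0$. ∎

### B. The Exact Rate for Two Regions

**Theorem 2.** *Let $M=2$ and $N\ge3$, let Assumption 1 hold, and let $\Theta$ be any box. If $\alpha^*$ is constant on $\Theta$, then $R^*(K)=\mathcal O(1)$. Otherwise, for all large $K$,*
$$c\,\frac{\sqrt K}{\log K}\le R^*(K)\le C\,\frac{\sqrt K}{\log K}.$$
*The epoch policy attains the upper bound by following (2) with rate $\alpha^*(\hat\theta)$ in region 1.*

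*Proof.* For the upper bound, we show that a parameter change of size $\epsilon$ moves the optimal split by at most $C/\log(1/\epsilon)$. For the lower bound, we find a parameter at which a move of that size pays off. The constant case is immediate from Lemma 5(a) and (10).

*Upper bound.* The function $\nu(\alpha)=\nu_1(\alpha)-\nu_2(N-\alpha)$ is a supergradient of $G(\cdot,\theta)$, and it satisfies Lemma 5(c). Let $\alpha=\alpha^*+3t$ with $t>0$. Optimality gives $\nu(\alpha^*+t)\le0$, so $\nu(\alpha^*+2t)\le-\exp(-C/t)$. Hence $G(\alpha,\theta)\le g(\theta)-t\exp(-C/t)$. The other side is symmetric, and so
$$g(\theta)-G(\alpha,\theta)\ge\exp\big(-C/|\alpha-\alpha^*(\theta)|\big).$$

Put $\alpha_\pm=\alpha^*(\theta\pm v)$. Since $G$ is Lipschitz in $\theta$, we have $g(\theta)-G(\alpha_\pm,\theta)\le C|v|$. Thus $|\alpha_+-\alpha_-|\le C/\log(1/|v|)$ for small $v$. Taylor's theorem, the bound $G(\alpha_\pm,\theta)\le g(\theta)$ and Lemma 6(a) give
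$$\Delta^2g(\theta,v)\le v\cdot\big[\nabla_\theta G(\alpha_+,\theta)-\nabla_\theta G(\alpha_-,\theta)\big]+C|v|^2\le\frac{C|v|}{\log(1/|v|)}.$$
Lemma 3(a) applies with $\beta=1$.

*Lower bound.* Choose a rational $\alpha_0=a/d$ strictly between two values of $\alpha^*$ on $\Theta$. The right derivative of $G$ at $\alpha_0$ is
$$D(\theta)=D_1(\theta_1)-D_2(\theta_2),$$
where $D_1$ is the right derivative of $G_1$ at $\alpha_0$, and $D_2$ is the left derivative of $G_2$ at $N-\alpha_0$. By strict concavity, $D$ takes both signs on $\Theta$.

By Lemma 6(b), the ranges of $D_1$ and $D_2$ are nondegenerate intervals. Since $D$ takes both signs, their interiors overlap. Choose an interior $\theta_1^0$ with $D_1(\theta_1^0)$ in this overlap and $D_1'(\theta_1^0)\ne0$. Then choose an interior $\theta_2^0$ with $D(\theta^0)=0$. It follows that $\alpha^*(\theta^0)=\alpha_0$, and that $D(\theta^0+v)\ge c\epsilon$ for one choice of $v=\pm\epsilon\mathbf e_1$.

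Let $m=\lceil2\log\epsilon/\log\gamma\rceil$, so that $\gamma^m\le\epsilon^2$, and put $t=1/(dm)$. By (11) and Lemma 6(a),
$$\begin{aligned}\Delta^2g(\theta^0,v)&\ge G(\alpha_0+t,\theta^0+v)+G(\alpha_0,\theta^0-v)-2G(\alpha_0,\theta^0)\\&\ge tD(\theta^0+v)-C\epsilon^2\ \ge\ \frac{c\epsilon}{\log(1/\epsilon)}.\end{aligned}$$
Since $\Delta^2g$ is even in $v$, Lemma 3(b) applies with $\beta=1$. ∎

The nonconstant case occurs for every such pair of regions once the box is wide enough. By (12), $\alpha^*\to N-1$ as $\theta_2\to1$ with $\theta_1$ fixed, and $\alpha^*\to1$ in the reverse situation.

### C. A Lower Bound for Three or More Regions

**Theorem 3.** *For every $M\ge3$ and $N=M+1$, there are weighted single-point regions and a parameter $\theta^0$ such that $c\sqrt K\le R^*(K)\le C\sqrt K$ for all large $K$, on every box containing $\theta^0$ in its interior.*

*Proof.* The upper bound is Theorem 1. For $M=3$, the lower bound follows from Lemma 7 and Lemma 3(b) with $\beta=0$.

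For $M>3$, add regions with $\theta_j^0=1/2$ and small weights. Moving a visit of the spare robot from such a region to region 1 gains at least $cw_1$, and by Lemma 1 it loses at most $Cw_j$. Optimal schedules therefore never send the spare robot to the added regions. Along the line $\theta^0+\epsilon\mathbf e_1$, the function $g$ changes only by a constant, so the corner remains. ∎

## VII. Results & Discussion

### A. Where the Logarithm Comes From

Suppose the team cannot tell whether it should lend a robot to the other region, and one loan is worth about $\pm\epsilon$. Two loans $m$ steps apart interfere by an amount exponentially small in $m$. Even an oracle can thus collect the gain only about once every $\log(1/\epsilon)$ steps. At the statistical resolution $\epsilon\approx K^{-1/2}$, the amount at stake is $K\epsilon/\log(1/\epsilon)\approx\sqrt K/\log K$.

In the three-region example, the swaps reinforce one another. Once one swap is worthwhile, it is worthwhile in every block, so the amount at stake is $K\epsilon$.

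### B. One-Step Regret

Define the *one-step regret* by summing, over steps, the best weighted clarity reachable from the team's current state minus the weighted clarity reached. The exponent $1/2$ in [1] cannot be lowered under this reading either.

**Proposition 1.** *Take two single-point regions with $\sigma_j=\sigma_m=1$, three robots and any box. There are weights such that, for every policy and all large $K$, some $\theta\in\Theta$ gives one-step regret at least $c\sqrt K/\log K$ with probability at least $1/4$.*

*Proof.* Let $a_k$ be the one-step advantage of sending the spare robot to region 1. It decreases with the state $Y$ of region 1 and increases with that of region 2. Let $y_1$ be the two-robot fixed point of region 1, and $y_2$ the one-robot fixed point of region 2. At these states the advantage is
$$\bar a(\theta)=w_1[u(y_1)-u(y_1-1)]-w_2[u(y_2+1)-u(y_2)].$$
Monotonicity and contraction give $a_k\ge\bar a-C\gamma^k$ for every schedule. They also give $a_k\le\bar a+C\gamma^m$ after $m$ consecutive visits to region 1.

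Choose weights with $\bar a(\theta^0)=0$ at an interior point. Since $dy_1/d\theta_1>0$, we have $\partial\bar a/\partial\theta_1<0$. Take $\epsilon$ and $\theta^\pm$ as in Lemma 3(b), and $m=\mathcal O(\log K)$ with $\gamma^m\le\epsilon^2$.

Divide time into stretches of $m+1$ steps, and consider any stretch after the first. If the spare robot visits region 2, it loses at least $c\epsilon$ under $\theta^-$. If it does not, the last step loses at least $c\epsilon$ under $\theta^+$. The two regrets thus sum to $\Omega(K\epsilon/\log K)$ for every schedule, and the testing argument of Lemma 3(b) applies. ∎

## VIII. Conclusion, Limitations, and Future Work

In the sampled Matérn-1/2 model with additive sensing, unknown temporal lengthscales cost order $\sqrt K/\log K$ in accumulated clarity for two regions, whenever the optimal split is in doubt. For three or more regions they can cost order $\sqrt K$, and never more.

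The model allows free reassignment after each measurement and treats the spatial kernels as known. Theorem 2 needs additive sensing, which general Voronoi layouts need not satisfy. The three-region example uses very short temporal lengthscales, and we do not address the cost of computing optimal schedules for many regions. For one-step regret we prove only a lower bound. Travel costs, smoother temporal kernels and the dependence of the constants on the team size remain open.

## References

[1] K. Ben Naveed, H. Lee, and D. Panagou, "Multi-robot allocation for information gathering in non-uniform spatiotemporal environments," arXiv:2509.22883, 2025.

[2] D. R. Agrawal and D. Panagou, "Sensor-based planning and control for robotic systems: Introducing clarity and perceivability," *IEEE Control Systems Letters*, vol. 7, 2023.

[3] D. R. Agrawal and D. Panagou, "Multi-agent clarity-aware dynamic coverage with Gaussian processes," in *IEEE Conference on Decision and Control*, 2024.

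[4] B. Hajek, "Extremal splittings of point processes," *Mathematics of Operations Research*, vol. 10, 1985.

[5] E. Altman, B. Gaujal, and A. Hordijk, "Balanced sequences and optimal routing," *Journal of the ACM*, vol. 47, 2000.

[6] B. Gaujal, E. Hyon, and A. Jean-Marie, "Optimal routing in two parallel queues with exponential service times," *Discrete Event Dynamic Systems*, vol. 16, 2006.

[7] I. D. Morris and N. Sidorov, "On a devil's staircase associated to the joint spectral radii of a family of pairs of matrices," *Journal of the European Mathematical Society*, vol. 15, 2013.

[8] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," arXiv:1703.10010, 2017.

[9] J. Niño-Mora, "Threshold-indexability of restless bandits with real interval state spaces: A performance-metric verification framework and long-run average analysis," arXiv:2607.22557, 2026.

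[10] D. Han, J. Wu, H. Zhang, and L. Shi, "Optimal sensor scheduling for multiple linear dynamical systems," arXiv:1604.04158, 2016.

[11] Z. Liu, "Minimax regret rates for adaptive LQG control on fixed parameter sets," arXiv:2611.01739, 2026.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] T. Bousch, "Le poisson n'a pas d'arêtes," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 36, 2000.

[14] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

## Appendix

### A. Proof of Lemma 1

Let $\bar\theta=\max I$, choose $\gamma\in(\bar\theta,1)$, and put $\bar Y=1/(1-\bar\theta)+\max_ns_p(n)$. For $\theta\in I$, every update in (1) maps $[1,\bar Y]$ into itself.

Choose $r\in(0,1/2)$ and a complex neighborhood $\Omega$ of $I$ so that, for $\theta\in\Omega$, the map $\psi_\theta$ is holomorphic with $|\psi_\theta'|\le\gamma$ on the convex complex $r$-neighborhood $E$ of $[1,\bar Y]$. Shrink $\Omega$ until each $\theta\in\Omega$ has some $\theta'\in I$ with $|\psi_\theta-\psi_{\theta'}|\le(1-\gamma)r$ on $[1,\bar Y]$.

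Every update is then a $\gamma$-contraction of $E$ into itself, holomorphic in $\theta$. Since $u$ is holomorphic, bounded and Lipschitz on $E$, both claims follow. ∎

### B. Proof of Lemma 2

Fix a region and put $a=\sqrt{\theta_j}$. The vector $\mathbf f_k$ of field values at all its sampling locations is a stationary Gaussian AR(1) sequence with coefficient $a$. Index the epoch by $k=1,\dots,m$. Its locations $r_k$ are determined by the past.

Replace $\mathbf f_0$ by an independent copy, keeping the locations, later innovations and measurement noises. Call the resulting measurements $\tilde z_k$. Given the past, they are centered Gaussian, with
$$\mathbb E[\tilde z_k\tilde z_{k+1}]=a\,k_{S,j}(r_k,r_{k+1}),\qquad|\mathbb E[\tilde z_k\tilde z_l]|\le Ca^{|k-l|}.$$
The denominators in (5) take finitely many positive values. So (5), computed from $\tilde z$, has mean $a$, and Isserlis' formula bounds its variance by $C/m$.

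Finally, $\|z_k-\tilde z_k\|_{L^4}\le Ca^k$, so the two versions of (5) differ by $\mathcal O(1/m)$ in $L^2$. Projection followed by squaring is a Lipschitz map that sends $a$ to $\theta_j$, which proves the lemma. ∎
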